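# Bandit Learning in Symmetric Hedonic Project Games: The Exponent 8/5 for Pure Equilibria at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds it takes to learn an ε-Nash equilibrium of a symmetric additive separable hedonic project game when each of the $n$ agents observes only her total payoff. Rewards are known, pairwise noise is bounded and independent, and the learner may pool all observations. Valizadeh et al. [2026] state a bound of $O(n^4/\varepsilon^2)$ rounds for mixed equilibria. We prove lower bounds for two projects and $n^{-O(1)}\le\varepsilon\le n^{-2}$. Every learner needs $n^{8/5-o(1)}/\varepsilon^2$ rounds to find a pure ε-equilibrium, and $n^{4/3-o(1)}/\varepsilon^2$ rounds to find a mixed one. The first exponent is exact: a centralized learner with unrestricted computation finds a pure ε-equilibrium in $O(n^{8/5}\log^3 n/\varepsilon^2)$ rounds, for any number of projects. In this range of ε, bandit feedback is polynomially more expensive than semi-bandit feedback for both equilibrium notions.

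## 1 INTRODUCTION

Suppose you run a platform that assigns $n$ workers to projects. Each worker cares about her share of the budget and about her teammates. After each day she gives you one noisy satisfaction score, without saying which teammates it came from. You want an assignment in which nobody can gain more than ε by moving. About $n/\varepsilon^2$ days of experiments are enough to check a proposed assignment. How many does it take to find one?

Valizadeh et al. [2026] study online learning in this model, the additive separable hedonic project game (ASHPG). They state a sample complexity of $O(n^4/\varepsilon^2)$. In their analysis, seeing only total payoffs (*bandit feedback*) instead of pairwise values (*semi-bandit feedback*) costs a logarithmic factor. They give no lower bound in $n$.

We show how far their bound can be improved (Table 1). At high accuracy the exponent of $n$ is exactly $8/5$ for pure equilibria. For mixed equilibria, which they target, it lies between $4/3$ and $8/5$; we do not determine it. The lower bounds hold for centralized learners with unlimited computation, and hence for decentralized ones.

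**Table 1:** Bandit rounds needed for an ε-Nash equilibrium.

| Result | Equilibrium | Rounds | Scope |
|---|---|---|---|
| Valizadeh et al. [2026] | mixed | $\tilde O(n^4/\varepsilon^2)$ | distributed |
| Theorem 1 | pure, hence mixed | $\tilde O(n^{8/5}/\varepsilon^2)$ | centralized, exponential time |
| Theorem 2(a) | pure | at least $n^{8/5-o(1)}/\varepsilon^2$ | two projects, $n^{-O(1)}\le\varepsilon\le n^{-2}$ |
| Theorem 2(b) | mixed | at least $n^{4/3-o(1)}/\varepsilon^2$ | as for 2(a) |

The exponent comes from a trade-off. Up to logarithms, $\varrho n/\varepsilon^2$ rounds estimate every preference to within $\varepsilon/\sqrt\varrho$. This gives a profile whose potential is within $\varepsilon n^{3/2}/\sqrt\varrho$ of the maximum. Each further $n/\varepsilon^2$ rounds either finish or gain $\varepsilon\varrho$ in potential. The total is $(\varrho+(n/\varrho)^{3/2})\,n/\varepsilon^2$, which is smallest at $\varrho\approx n^{3/5}$.

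Our main contribution is that no adaptive strategy beats this trade-off. We hide a long chain of groups of agents inside Gaussian preferences. Every equilibrium identifies the last group, and a learner can only uncover the groups roughly in order.

## 2 RELATED WORKS

ASHPGs combine additively separable hedonic games [Bogomolnaia and Jackson, 2002] with project games [Bilò et al., 2023]. Apart from Valizadeh et al. [2026], the closest work is by Cohen and Agmon [2025a,b], who bound Nash regret in hedonic games under partial feedback, and by Cui et al. [2022], who do so for congestion games. Cohen [2026] studies fixed offline datasets, where the obstacle is coverage. He also notes that uniform play is an exact mixed equilibrium when there are no rewards. Theorem 2(b) therefore depends on the project rewards. We know of no earlier lower bound for online learning in these games with a superlinear coefficient of $1/\varepsilon^2$.

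Payoff-query lower bounds are known for other classes of games [Fearnley et al., 2015, Babichenko, 2016]. Hidden chains are standard in lower bounds for local search [Aldous, 1983] and non-convex optimization [Arjevani et al., 2023]. Those objectives are far from quadratic, whereas the unknown part of our potential is a quadratic form.

We borrow several ideas. Hiding planted vectors in a Gaussian matrix from adaptive queries follows Simchowitz et al. [2018], who build on Price and Woodruff [2013]. Our schedule for erasing old groups resembles the pebbling of Bennett [1989], which appears in hardness results for local search [Hubáček and Yogev, 2017]. Tracking information separately for each agent resembles individual privacy accounting [Feldman and Zrnic, 2021]. The inner loop of our algorithm is a discrete form of recursive regularization and localization [Allen-Zhu, 2018, Feldman et al., 2020].

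## 3 DEFINITIONS AND NOTATION

### 3.1 STATIC GAME MODEL

There are $n$ agents and $m\ge2$ projects with rewards $r(j)>0$. In a profile $\mathbf s\in[m]^n$, let $C_j(\mathbf s)$ be the set of agents on project $j$. Mean preferences satisfy $p_{ik}=p_{ki}$ and $p_{ii}=0$. Write $p_i(C)=\sum_{k\in C}p_{ik}$. We take the social scale γ of Valizadeh et al. to be 1, so

$$u_i(\mathbf s)=\frac{r(s_i)}{|C_{s_i}(\mathbf s)|}+p_i(C_{s_i}(\mathbf s)).$$

The game has the exact potential

$$\Phi(\mathbf s)=\sum_j\sum_{z=1}^{|C_j(\mathbf s)|}\frac{r(j)}z+\sum_{i<k}p_{ik}\mathbf 1\{s_i=s_k\}.$$

A product distribution over profiles is a *mixed ε-Nash equilibrium* if no agent gains more than ε in expectation by deviating. It is *pure* if it is a single profile.

### 3.2 ONLINE LEARNING MODEL

The learner knows the rewards. In each round it chooses a profile, adaptively and possibly at random. For each ordered pair $(i,k)$ of distinct agents on the same project, a value is drawn from a fixed distribution on $[-1,1]$ with mean $p_{ik}$. All draws are independent.

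Under semi-bandit feedback the learner sees every draw. Under bandit feedback it sees each agent's realised utility, or equivalently the sum of her draws. The *Nash regret* of a sequence of product policies is the sum over rounds of the largest expected gain from a unilateral deviation.

### 3.3 MAIN RESULTS

**Theorem 1.** *For all $n,m\ge2$ and $\varepsilon\in(0,1]$, a centralized learner with unrestricted computation finds a pure ε-Nash equilibrium with probability at least $1-1/n$ in $O(n^{8/5}\log^3n/\varepsilon^2)$ bandit rounds.*

**Theorem 2.** *Fix $\zeta\ge2$ and let $n^{-\zeta}\le\varepsilon\le n^{-2}$. For each statement below there is a distribution over symmetric two-project ASHPGs, with rewards in $(0,1]$, for which it holds as $n\to\infty$.*

*(a) Every learner using at most $n^{8/5-o(1)}/\varepsilon^2$ bandit rounds outputs a pure ε-Nash equilibrium with probability $o(1)$.*

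*(b) Every learner using at most $n^{4/3-o(1)}/\varepsilon^2$ bandit rounds outputs a mixed ε-Nash equilibrium with probability $o(1)$.*

*The $o(1)$ terms in the exponents are fixed functions of $n$.*

Besides scalar tail bounds, we use one published inequality.

**Fact 1** [Tropp, 2011, Corollary 1.3]. *Let $X_j$ be a finite martingale difference sequence of $d_1\times d_2$ matrices with $\|X_j\|\le1$. Suppose $\sum_j\mathbb E_{j-1}X_jX_j^\top$ and $\sum_j\mathbb E_{j-1}X_j^\top X_j$ have norm at most $b^2$ almost surely. Then*

$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge z\Big]\le(d_1+d_2)\exp\big(-z^2/(2b^2+2z/3)\big).$$

## 4 THE UPPER BOUND

### 4.1 ESTIMATING THE POTENTIAL

**Lemma 1.** *Given a partition of the agents and an integer $q\ge1$, at most $4qn$ bandit rounds yield estimates $\hat p_i(C)$ for all agents $i$ and blocks $C$ with the following property. For every fixed array $M$, the error $\sum_{i,C}M_{iC}(\hat p_i(C)-p_i(C))$ is centred and sub-Gaussian with variance proxy $5\|M\|_F^2/q$.*

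*Proof.* Take a Hadamard matrix of order $n'\in[n,2n)$ and give each block its own column. Use each row χ exactly $q$ times, as follows. First send the blocks with $\chi_C=1$ to project 1 and the others to project 2. Then send everyone to project 1.

Let $Y_i,Y_i'$ be agent $i$'s two observed sums, and $C(i)$ her block. The variable $\chi_{C(i)}(2Y_i-Y_i')$ has mean $\sum_C\chi_Cp_i(C)$ and variance proxy $5n$. These variables are independent. Multiply by $\chi_C$ and average to obtain $\hat p_i(C)$. Orthogonality of the columns gives the claim. ∎

Let $d$ denote Hamming distance. For a large constant $C_0$, put

$$\lambda=\lfloor\log_2n\rfloor+1,\qquad\eta=\frac{\varepsilon}{6\lambda+7},\qquad\varrho=\lceil n^{3/5}\rceil,\qquad q=\Big\lceil\frac{C_0\ln n}{\eta^2}\Big\rceil.$$

The *coarse estimate* applies Lemma 1 once to the partition into singletons, with $\varrho q$ repetitions. A *local estimate* at a profile $\mathbf x$ applies it to the coalitions of $\mathbf x$, with $q$ fresh repetitions.

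Apart from a known reward term, $\Phi(\mathbf y)-\Phi(\mathbf x)$ equals

$$\sum_i\big[p_i(C_{y_i}(\mathbf x))-p_i(C_{x_i}(\mathbf x))\big]+\sum_{i<k}p_{ik}\langle e_{y_i}-e_{x_i},\,e_{y_k}-e_{x_k}\rangle .$$

Define $F_{\mathbf x}(\mathbf y)$ by keeping the reward term, using the local estimate in the first sum, and using the coarse estimate in the second.

### 4.2 ALGORITHM AND ANALYSIS

**Algorithm 1**

1. Let $\mathbf x^0$ maximize the potential computed from the coarse estimate.
2. Let $\mathcal B$ be the ball of radius ϱ around $\mathbf x^0$. For $l=0,\dots,\lambda$, take a local estimate at $\mathbf x^l$ and choose
$$\mathbf x^{l+1}\in\arg\max_{\mathbf y\in\mathcal B}\Big\{F_{\mathbf x^l}(\mathbf y)-6\eta\sum_{j\le l}d(\mathbf y,\mathbf x^j)\Big\}.$$
If $d(\mathbf x^0,\mathbf x^1)\ge\varrho/2$, restart step 2 at once, with $\mathbf x^1$ as the new $\mathbf x^0$.
3. Return $\mathbf x^\lambda$. Abort if there are more than $n^{3/5}$ restarts.

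*Proof of Theorem 1.* The algorithm takes $O(n^{3/5})$ local estimates, so it uses $O(n^{8/5}q)$ rounds. For large $C_0$, the following hold together with probability at least $1-1/n$.

- Every entry of every local estimate is accurate to $\eta/4$.
- For all $\mathbf x,\mathbf y$ at distance $d\le2\varrho$, the second sum is estimated to within $\eta d/2$. For each $d$ there are at most $(2n)^{3d}$ coefficient arrays, each of squared norm at most $2d^2$. Each fails with probability at most $2e^{-\eta^2\varrho q/80}$.
- The coarse potential is everywhere accurate to $\eta n^{3/2}/\sqrt\varrho$. There are at most $n^n$ partitions, and each fails with probability at most $2e^{-\eta^2qn/5}$.

So on $\mathcal B$, the value $F_{\mathbf x^l}(\mathbf y)$ is within $\eta\,d(\mathbf y,\mathbf x^l)$ of $\Phi(\mathbf y)-\Phi(\mathbf x^l)$. Put $\Phi_l(\mathbf y)=\Phi(\mathbf y)-6\eta\sum_{j\le l}d(\mathbf y,\mathbf x^j)$ and $\delta_l=d(\mathbf x^l,\mathbf x^{l+1})$. Then

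$$\Phi_l(\mathbf y)\le\Phi_l(\mathbf x^{l+1})+\eta\big(\delta_l+d(\mathbf y,\mathbf x^l)\big)\qquad(\mathbf y\in\mathcal B).\tag{1}$$

Taking $l=0$ and $\mathbf y=\mathbf x^0$ shows that a restart raises Φ by at least $5\eta\delta_0\ge2\eta\varrho$. The first profile is within $2\eta n^{3/2}/\sqrt\varrho$ of the maximum. Hence there are at most $(n/\varrho)^{3/2}\le n^{3/5}$ restarts.

In the last run, add (1) for $(l,\mathbf x^{l+2})$ to (1) for $(l+1,\mathbf x^{l+1})$. This gives $6\delta_{l+1}\le2\delta_l+2\delta_{l+1}$, so $\delta_{l+1}\le\delta_l/2$. Thus $\delta_\lambda=0$ and $d(\mathbf x^\lambda,\mathbf x^0)<\varrho$. Every unilateral deviation $\mathbf y$ from $\mathbf x^\lambda$ lies in $\mathcal B$, and (1) gives

$$\Phi(\mathbf y)-\Phi(\mathbf x^\lambda)\le6\eta(\lambda+1)+\eta=\varepsilon.\qquad∎$$

**Remark 1.** Under semi-bandit feedback, $\varrho q$ rounds of the grand coalition provide the coarse estimate. Taking $\varrho=3n$ rules out restarts and gives $O(n\log^4n/\varepsilon^2)$ rounds. Both parts of Theorem 2 therefore separate the feedback models polynomially.

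## 5 THE LOWER BOUND

We prove both parts of Theorem 2 together, calling them the *pure case* and the *mixed case*. Let $n$ be large and put

$$L=\ln n,\qquad\Gamma=\lceil e^{L^{1/3}}\rceil,\qquad H=e^{L^{2/3}}.$$

We write $\mathsf{tame}$ for a quantity of absolute value at most $\Gamma^{O(1)}$, and $\mathsf{negl}$ (negligible) for one of absolute value at most $H^{-\Omega(1)}$. Powers of $L$ are tame, $\mathsf{tame}\cdot\mathsf{negl}=\mathsf{negl}$, and $H=n^{o(1)}$.

### 5.1 THE HARD INSTANCE

We first build a quadratic potential in binary variables. The chain of hidden groups is too long for all groups to be active together, so a public clock switches them on and off. Switching a group off costs potential, and a later group with higher energy pays for it.

**Scales.** Put $N=\lfloor n/H^2\rfloor$ and $\bar\kappa=N/H^{10}$. Let $\kappa_0=\bar\kappa^{3/5}$ in the pure case and $\kappa_0=\bar\kappa$ in the mixed case. Let $D$ be the largest integer with $\Gamma^D\le\bar\kappa/\kappa_0^{2/3}$. Then $D\le L^{2/3}$, and $\Gamma^D$ is $n^{3/5-o(1)}$ or $n^{1/3-o(1)}$, respectively.

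For each *height* $\ell=0,\dots,D$, define an energy, a group size and an energy per member:

$$E_\ell=H^{11}\varepsilon\kappa_0\Gamma^\ell,\qquad\kappa_\ell=\min\{\kappa_0\Gamma^\ell,\bar\kappa\},\qquad f_\ell=E_\ell/\kappa_\ell .$$

Each is nondecreasing in ℓ and grows by at most a factor Γ per height. We have $f_D\le n^{1/5+o(1)}\varepsilon$ in the pure case and $f_D\le n^{1/3+o(1)}\varepsilon$ in the mixed case. Checking the two values of the minimum gives

$$\Gamma^D(f_\ell/f_0)^2\le\kappa_\ell.\tag{2}$$

**The chain.** Let $B=\lfloor\Gamma/L^3\rfloor$. Walk around the complete $B$-ary tree of height $D$, from the root back to the root, crossing each edge twice. Let $\ell_0,\dots,\ell_S$ be the heights visited, with leaves at height 0. Then $S<\Gamma^D$, and each tree vertex is visited at most $B+1$ times. Let $\mathrm{up}(k)$ be the first index after $k$ with greater height, or ∞ if there is none.

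For each $k$ create two *nodes* of height $\ell_k$ and index $k$: a *relay* $\mathsf r_k$ and a *battery* $\mathsf b_k$. Join $\mathsf r_k$ to $\mathsf b_k$ and to $\mathsf r_{k\pm1}$. This graph has maximum degree 3. A node $v$ inherits $E_v,\kappa_v,f_v$ from its height. For an edge $u\sim v$, put

$$E_{uv}=\min\{E_u,E_v\},\qquad w_{uv}=E_{uv}/(\kappa_u\kappa_v).$$

**Registers and hidden groups.** Each height has Γ relay registers and Γ battery registers. A *register* is a set of $N$ *sites*. Registers are disjoint and inherit the scales of their height. The nodes of the $j$-th visit to a height use the two registers numbered $j\bmod\Gamma$. Adjacent nodes thus use different registers.

Independently for each node $v$, put each site of its register into a public set $Z_v$ with probability $1/H$. Put each site of $Z_v$ into $A_v$ with probability $\rho_v=H\kappa_v/N\le H^{-9}$. The set $A_{\mathsf r_0}$ is public and all other $A_v$ are secret. Let $\xi_v=\mathbf 1_{A_v}-\rho_v\mathbf 1_{Z_v}$ and

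$$J=G+\sum_{\text{edges }uv}w_{uv}(\xi_u\xi_v^\top+\xi_v\xi_u^\top).$$

Here $G$ is a secret symmetric matrix on the sites, with zero diagonal and independent centred Gaussian entries above it. If the heights of two sites differ by at most 1, their entry has standard deviation $H^2f_\ell/\sqrt N$, where ℓ is the smaller height. Other entries are zero.

**The potential.** There is a variable $x_i\in[0,1]$ for each site, and there are *clock* variables $c_1,\dots,c_S\in[0,1]$. Set $c_0=1$ and $c_l=0$ for $l>S$. Write $x(A)=\sum_{i\in A}x_i$. With $\Theta=L^2$ and $\tau=\Gamma^{-4}$, define

$$\phi_{\mathsf r_k}=(\Theta-\tau)(c_k-c_{\mathrm{up}(k)+1}),$$
$$\phi_{\mathsf b_k}=(\Theta-\tfrac12)c_k+\tfrac14c_{k+1}-(\Theta-\tfrac14)c_{\mathrm{up}(k)+1}.$$

Let $W=HNf_D$. With $R$ ranging over registers, the potential is the multilinear quadratic

$$\begin{aligned}\Psi={}&\sum_{i<j}J_{ij}x_ix_j-\sum_Rf_R\Big(\Theta\,x(R)+\frac\tau{\kappa_R}\sum_{i<j\in R}x_ix_j\Big)+f_D\,x(A_{\mathsf r_0})\\&+\sum_vf_v\phi_v\,x(Z_v)-\frac18\sum_{k=1}^SE_{\mathsf b_{k-1}}c_k-W\sum_{1\le k<l\le S}(1-c_k)c_l .\end{aligned}$$

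Only the first sum is secret. The *fields* are $h_i=\partial\Psi/\partial x_i$ and

$$\bar h_k=\frac{\partial\Psi}{\partial c_k}=d_k+W\Big(\sum_{l>k}c_l-\sum_{l<k}(1-c_l)\Big),\tag{3}$$

where

$$d_k=\sum_vf_v\,x(Z_v)\frac{\partial\phi_v}{\partial c_k}-\frac{E_{\mathsf b_{k-1}}}8 .$$

The indices $j$ with $\mathrm{up}(j)=k-1$ are visits to a single tree vertex of height $\ell_{k-1}-1$, so there are at most $B+1$ of them. In particular, $|d_k|\le\mathsf{tame}\cdot W/H$ for every $x$.

**Typical instances.** For a vector $y$ on the sites with entries in $[0,1]$, put $\mu_R(y)=y(R)/\kappa_R$ and $a_v(y)=\langle\xi_v,y\rangle/\kappa_v$. Let $a(y)$ be the vector of all $a_v(y)$.

**Lemma 2.** *With probability $1-o(1)$ the following hold for all such vectors $y,y'$.*

- *(P1) $|A_v|=(1+\mathsf{negl})\kappa_v$, and $|A_v\cap A_{v'}|\le\mathsf{negl}\cdot\kappa_v$ for $v'\ne v$.*
- *(P2) If $y$ is supported on a register $R$, then $\|a(y)\|^2\le O(L)\mu_R(y)$. If it is supported on $Z_v\subseteq R$, then $\sum_{v'\ne v}a_{v'}(y)^2\le\mathsf{negl}\cdot\mu_R(y)$.*
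- *(P3) If $y$ is supported at height ℓ, and $\mu\ge1$ bounds every $\mu_R(y)$ and $\mu_R(y')$, then $|y^\top Gy'|\le\mathsf{negl}\cdot\mu^{3/2}E_\ell$.*
- *(P4) $\sum_j|J_{ij}|\le n^{0.9}\varepsilon$ for every site $i$.*

*Proof.* (P1) follows from Chernoff bounds, since $\sqrt N\le\kappa_v\le N/H^{10}$.

For (P2), the matrix whose columns are the $\xi_v$ of register $R$ has independent centred entries in $[-1,1]$, of variance at most $\kappa_R/N$. It has at most $S+1\le N/H$ columns. By Fact 1 its squared norm is $O(L\kappa_R)$, except with probability $n^{-3}$. Now condition on $Z_v$, which has at most $2N/H$ sites by a Chernoff bound. Keep only those rows and delete column $v$. The same argument gives squared norm $O(L\kappa_R/H)$. Finally use $\|y\|_2^2\le\kappa_R\mu_R(y)$.

For (P3), fix two registers and let $k=\lceil\mu\Gamma\kappa_\ell\rceil$. The relevant restrictions of $y$ and $y'$ are convex combinations of indicators of sets of size at most $k$. A Gaussian union bound over all $k$ and all such pairs of sets bounds the bilinear form by

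$$O(k^{3/2}\sqrt L)\,H^2f_\ell/\sqrt N\le\mathsf{tame}\cdot H^{-3}\mu^{3/2}E_\ell .$$

The number of register pairs is tame.

For (P4), $G$ contributes at most $nLH^2f_D/\sqrt N\le n^{5/6+o(1)}\varepsilon$. Since $\|\xi_u\|_1\le2H\kappa_u$, the planted terms contribute at most $\mathsf{tame}\cdot HSf_D\le n^{4/5+o(1)}\varepsilon$. ∎

Sections 5.2 and 5.3 assume (P1)–(P4).

### 5.2 REALISATION AS A PROJECT GAME

Let $\delta=0$ in the pure case and $\delta=20\varepsilon/E_0$ in the mixed case. In both, $SW\delta=\mathsf{negl}\cdot E_0$.

**Definition 1.** *A point $(x,c)$ is* stable *if:*

- *(S1) every site has $x_ih_i\ge-O(\varepsilon)$ and $(1-x_i)h_i\le O(\varepsilon)$;*
- *(S2) $\bar h_k\ge E_0/15$ implies $c_k\ge1-\delta$, and $\bar h_k\le-E_0/15$ implies $c_k\le\delta$;*
- *(S3) in the pure case, all variables are 0 or 1.*

**Lemma 3.** *There is a symmetric two-project ASHPG on $n$ agents, with rewards in $(0,1]$ and mean preferences $o(1)$, such that:*

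1. *Each site has two agents, its* copies*. The mean preference between a copy of $i$ and a copy of $j$ is $J_{ij}/2$ plus a public number. All other means are public.*
2. *Every pure (respectively, mixed) ε-Nash equilibrium determines a stable point by a public rule.*

*Proof.* Create one *working agent* per variable and one *shadow* per site. A site's copies are its working agent and its shadow. This uses $o(n)$ agents.

Let $\Psi^0$ be the public part of Ψ. Give copies of $i$ and $j$ the mean $J_{ij}/2$. Between two working agents, add half the coefficient of the product of their variables in $\Psi^0$.

Let $\beta_a$ be the derivative of $\Psi^0$ in variable $a$ when all variables equal $1/2$. Then $|\beta_a|\le n^{0.9}\varepsilon$ for sites, and $|\beta_a|\le WS\le n^{9/5+o(1)}\varepsilon$ for clock variables. Since $\varepsilon\le n^{-2}$, all means used in this proof are $o(1)$.

Read each variable as its working agent's probability of choosing project 1. An agent's *advantage* is her expected utility on project 1 minus that on project 2. A neighbour with mean $p$ who chooses project 1 with probability $z$ contributes $p(2z-1)$ to it. So, if all shadows choose project 1, the working agents and shadows contribute to the advantage of $a$ exactly its field minus $\beta_a$. We supply $\beta_a$ through *anchors*.

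*Pure case.* Both rewards equal ε. Add one anchor, with mean $\beta_a$ towards working agent $a$ and $n\varepsilon$ towards each shadow. The remaining agents have zero means. In a pure ε-equilibrium, call the anchor's project "project 1". By (P4), every shadow is on it. Each working agent's advantage is then within ε of her field, so the point is stable.

*Mixed case.* Add $n_1=\lfloor n/10\rfloor$ *regulators*, and make the remaining $n_0=(0.9-o(1))n$ agents anchors. Put

$$Q=n\varepsilon,\qquad r(1)=Q(n_0+n_1/2),\qquad r(2)=\varepsilon .$$

Each anchor has mean $-Q/n_0$ towards each regulator and $(\beta_a-Q)/n_0$ towards working agent $a$. Other new means are zero.

In this case $WS^2\le H^{12}N\varepsilon\Gamma^{3D}\le n^2\varepsilon/H^2$, so $\sum_a|\beta_a|=o(nQ)$. The absolute means of an anchor or a shadow therefore sum to at most $Q/5$. The rewards favour project 1 by at least $r(1)/n-\varepsilon\ge0.9Q$. In an ε-equilibrium these agents choose project 2 with probability at most $2/n$.

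Let $\bar n\ge n_0-2$ be the expected size of project 1. A sum $Y$ of independent Bernoulli variables satisfies

$$\frac1{1+\mathbb EY}\le\mathbb E\frac1{1+Y}=\int_0^1\mathbb E(1-z)^Y\,dz\le\frac1{\mathbb EY}.$$

Hence the rewards contribute $r(1)/\bar n+O(\varepsilon)$ to every advantage. A regulator's advantage is $r(1)/\bar n-Q+O(\varepsilon)$.

If $r(1)/\bar n-Q$ exceeded a large multiple of ε, every regulator would choose project 1 with probability at least $0.9$. Then $\bar n>n_0+n_1/2$, so $r(1)/\bar n<Q$, a contradiction. In the opposite case we would get $\bar n\le n_0+0.1n_1+o(n)$ and $r(1)/\bar n>Q$, again a contradiction. So $r(1)/\bar n=Q+O(\varepsilon)$.

The advantage of working agent $a$ thus differs from her field by $O(\varepsilon+|\beta_a|/n)$. This is $O(\varepsilon)$ for a site. For a clock variable it is at most $n^{2/3+o(1)}\varepsilon=\mathsf{negl}\cdot E_0$. (S1) and (S2) follow. ∎

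### 5.3 EQUILIBRIUM ANALYSIS

Fix a stable point. The clock is *at position* $\omega\in[0,S]$ if $c$ has negligible $\ell_1$-distance from the vector with entries $\min\{1,\max\{0,\omega-l+1\}\}$. It is *in stage* $k$ if this holds for some $\omega\in[k-1,k]$. We assume this for now and prove it in Proposition 1.

Evaluate each $\phi_v$ at the exact vector, which changes each site field by $\mathsf{negl}\cdot f_R$. The *threshold* of $v$ is $\theta_v=\Theta-\phi_v\in[\tau,\Theta]$. In stage $k$, a node of index $j$ is *live* if $j\le k\le\mathrm{up}(j)+1$. Other nodes have $\phi_v=0$.

Each register has at most one live node. To see this, let $j$ be the first live index at some height. The visits to that height during $[j,k-2]$ are all to one tree vertex, so there are at most $B+2\le\Gamma$ visits to it during $[j,k]$.

Put $\alpha_v=x(A_v)/\kappa_v$ for live $v$, and $\alpha_v=0$ otherwise. The next lemma says that each live group behaves like a single agent.

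**Lemma 4.** *In any stage, each live node $v$ with register $R$ satisfies $x(R\setminus A_v)\le\mathsf{negl}\cdot\kappa_v$. Moreover,*

$$\alpha_vg_v\ge-\mathsf{negl},\qquad(1-\alpha_v)g_v\le\mathsf{negl},$$

*where*

$$g_v=\sum_{u\sim v}\frac{E_{uv}}{E_v}\alpha_u-\theta_v-\tau\alpha_v+\mathbf 1\{v=\mathsf r_0\}.$$

*Proof.* Let $\theta(i)=\theta_v$ if $i\in Z_v$ for a live $v$, and $\theta(i)=\Theta$ otherwise. For $y$ supported at height ℓ with entries in $[0,1]$,

$$\begin{aligned}\frac{\langle h,y\rangle}{E_\ell}={}&\sum_va_v(y)\sum_{u\sim v}\frac{E_{uv}}{E_v}a_u(x)+\frac{y^\top Gx}{E_\ell}-\tau\sum_R\mu_R(y)\mu_R(x)\\&+\frac1{\kappa_\ell}\Big(y(A_{\mathsf r_0})-\sum_i\theta(i)y_i+\mathsf{negl}\cdot\|y\|_1\Big).\end{aligned}\tag{4}$$

If $y$ is a restriction of $x$, then (S1) gives $\langle h,y\rangle\ge-O(\varepsilon)|\operatorname{supp}y|$. In the pure case $|\operatorname{supp}y|=\|y\|_1$. In the mixed case $|\operatorname{supp}y|\le\mathsf{tame}\cdot N$ and $E_0=HN\varepsilon$. In both cases,

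$$\langle h,y\rangle/E_\ell\ge-\mathsf{negl}\cdot(1+\|y\|_1/\kappa_\ell).\tag{5}$$

*Step 1: masses are tame.* Let $R$ maximize $\mu=\mu_R(x)$, and suppose $\mu\ge1$. Take $y=x|_R$ in (4) and (5). By (P2) and (P3),

$$\tau\mu^2\le\mathsf{tame}\cdot\mu+\mathsf{negl}\cdot\mu^{3/2}.$$

So μ is tame, and the term involving $G$ is negligible in the rest of the proof.

*Step 2: stray mass is negligible.* Write $x=x^A+x^Z+x^O$. The three parts are supported on the live sets $A_v$, on the live sets $Z_v\setminus A_v$, and on all other sites. By (P2) and $\rho_v\le H^{-9}$, both $\|a(x^A)-\alpha\|$ and $\|a(x^Z)\|$ are negligible.

Let $\mu^Z_\ell$ and $\mu^O_\ell$ be the sums of $\mu_R(x^Z)$ and $\mu_R(x^O)$ over the registers of height ℓ. Take $y$ to be $x^Z+x^O$ restricted to that height. Then (4) and (5) give

$$\tau\mu^Z_\ell+\Theta\mu^O_\ell\le\sum_{v\text{ at height }\ell}a_v(x^O)\sum_{u\sim v}\frac{E_{uv}}{E_v}\big(a_u(x^O)+\alpha_u\big)+\mathsf{negl}.$$

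Only heights $\ell-1,\ell,\ell+1$ appear, and degrees are at most 3. By (P2), the terms with $a_u(x^O)$ sum to at most $O(L)\max_{\ell'}\mu^O_{\ell'}$.

In the terms with $\alpha_u$, the coefficient of $a_v(x^O)$ lies in $[0,4]$ and is nonzero for a tame number of $v$. Also $a_v(x^O)\le x^O(A_v)/\kappa_v$. By (P1) these sets $A_v$ are almost disjoint, so the terms sum to at most $4\mu^O_\ell+\mathsf{negl}$.

Choose ℓ to maximize $\mu^O_\ell$. Since $\Theta=L^2$, this maximum is negligible. The displayed inequality then makes every $\mu^Z_\ell$ negligible.

*Step 3: the live groups.* Now $\|a(x)-\alpha\|$ is negligible and $\mu_R(x)=\alpha_v+\mathsf{negl}$. For $y$ supported on $A_v$, (4) becomes

$$\langle h,y\rangle/E_v=\mu_R(y)g_v+\mathsf{negl}.$$

Apply (S1) with $y=x|_{A_v}$ and with $y=(1-x)|_{A_v}$. ∎

Call a live relay $v$ *on* if $\alpha_v\ge0.9$.

**Lemma 5.** *In stage $k$, we have $d_k\ge E_0/10$ if $\mathsf r_{k-1}$ is on, and $d_k\le-E_0/10$ otherwise. The relay $\mathsf r_0$ is on in every stage. At an integer position $k\ge1$, $\mathsf r_{k-1}$ is on if and only if $\mathsf r_k$ is on.*

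*Proof.* Suppose a relay $v$ of threshold τ has a neighbour with $\alpha_u\ge\Gamma^{-2}$. Then $g_v\ge\Gamma^{-3}-3\tau\ge\Gamma^{-3}/2$, so $v$ is on by Lemma 4. At position $k$, both $\mathsf r_{k-1}$ and $\mathsf r_k$ have threshold τ, which proves the last claim. The second claim follows from $g_{\mathsf r_0}\ge1-3\tau$.

In stage $k$, the threshold of $\mathsf r_{k-1}$ is τ, that of $\mathsf b_{k-1}$ is at most $1/2$, and that of $\mathsf b_k$ is at least $1/2$. Every node appearing in $d_k$ is live, so $f_vx(Z_v)=E_v(\alpha_v+\mathsf{negl})$.

If $\mathsf r_{k-1}$ is on, then $g_{\mathsf b_{k-1}}\ge1/3$, so $\alpha_{\mathsf b_{k-1}}\ge1-\mathsf{negl}$. The nodes with negative coefficients number at most $2(B+1)$ and have energy $E_{\mathsf b_{k-1}}/\Gamma$. Hence

$$d_k/E_{\mathsf b_{k-1}}\ge\tfrac14-\tfrac18-3(B+1)\Theta/\Gamma-\mathsf{negl}\ge\tfrac1{10}.$$

Otherwise $\alpha_{\mathsf b_{k-1}}$ and $\alpha_{\mathsf r_k}$ are below $\Gamma^{-2}$. Then $g_{\mathsf b_k}\le-1/3$, so $\alpha_{\mathsf b_k}$ is negligible. Hence

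$$d_k/E_{\mathsf b_{k-1}}\le\Theta/\Gamma+\Gamma^{-2}-\tfrac18+\mathsf{negl}\le-\tfrac1{10}.\qquad∎$$

**Proposition 1.** *Let $R$ be the register of $\mathsf r_S$. Every stable point has $x(A_{\mathsf r_S})\ge0.9\kappa_R$ and $x(R)\le2\kappa_R$.*

*Proof.* Let $k$ be an integer nearest to $\bar c=\sum_{l=1}^Sc_l$. By (3), $\bar h_l=d_l+W(\bar c-c_l-l+1)$. This is at least $W/3$ for $l<k$ and at most $-W/3$ for $l>k+1$. By (S2), these variables are within δ of 1 and of 0, respectively. It follows that $|c_{k+1}-(1-c_k)|\le0.6$ and

$$\bar h_k=d_k+Wc_{k+1}+\mathsf{negl}\cdot E_0,\qquad\bar h_{k+1}=d_{k+1}-W(1-c_k)+\mathsf{negl}\cdot E_0.\tag{6}$$

When $k=0$ we use $c_0=1$ in place of the first identity. When $k=S$ we use $c_{S+1}=0$ in place of the second.

Suppose $c_{k+1}\ge H^{-1/2}$. Then (6) and (S2) give $c_k\ge1-\delta$. So $c_{k+1}\le0.7$ and the clock is in stage $k+1$. Lemma 5 and (6) give $|\bar h_{k+1}|\ge E_0/15$. By (S2), $c_{k+1}$ is within δ of 0 or 1, a contradiction. The symmetric argument excludes $1-c_k\ge H^{-1/2}$. The clock is therefore at position $k$.

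By Lemma 5, those of $d_k,d_{k+1}$ that are defined have a common sign and absolute value at least $E_0/10$. If the sign is negative, then $k\ge1$, and (6) gives $c_{k+1}\le\delta$ and then $c_k\le\delta$. If it is positive and $k<S$, then (6) gives $c_k\ge1-\delta$ and then $c_{k+1}\ge1-\delta$. Both conclusions contradict position $k$.

So $k=S$ and $d_S>0$. By Lemma 5, $\mathsf r_S$ is on. Lemma 4 and (P1) bound $x(R)$. ∎

### 5.4 INFORMATION ANALYSIS

Put

$$T_1=\Big\lfloor\frac N{H^5f_0^2}\Big\rfloor,\qquad T=B^{D-1}T_1,\qquad\nu=1/L .$$

In this subsection we do not condition on Lemma 2, and every pairwise draw is its mean plus $\mathcal N(0,\nu^2)$ noise. Fix the public data and the learner's random seed. Since $T=n^{O(1)}$, we may take union bounds over rounds for events of probability $n^{-\omega(1)}$.

#### 5.4.1 Information About One Site

Let $n_C(i)\in\{0,1,2\}$ count the copies of site $i$ in coalition $C$. After public terms are subtracted, a copy of $i$ in $C$ reports $(Jn_C)_i/2$ plus independent noise of variance $\nu^2(|C|-1)$. Other reports do not depend on $J$. A change Δ in $J$ shifts the standardized observations of round $t$ by a vector of squared norm

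$$\mathcal L^t(\Delta)=\sum_{C:\,|C|\ge2}\frac{\sum_in_C(i)(\Delta n_C)_i^2}{4\nu^2(|C|-1)}.$$

For $y$ with $y_i=0$, define the positive semidefinite matrix $M_i^t$ by

$$y^\top M_i^ty=\mathcal L^t(e_iy^\top+ye_i^\top)=\sum_{C:\,|C|\ge2}\frac{n_C(i)\langle y,n_C\rangle^2+n_C(i)^2\sum_jn_C(j)y_j^2}{4\nu^2(|C|-1)}.$$

We have $\sum_in_C(i)\le|C|\le2(|C|-1)$ and $\sum_Cn_C(i)\le2$. So for every set $U$ of sites,

$$\operatorname{tr}M_i^t\le4/\nu^2,\qquad\sum_{i\notin U}\mathbf 1_U^\top M_i^t\mathbf 1_U\le6|U|^2/\nu^2.\tag{7}$$

Fix $v\ne\mathsf r_0$ and $i\in Z_v$. Condition on all memberships except that of $i$ in $A_v$. Making $i$ a member adds $\Delta=e_iy^\top+ye_i^\top$ to $J$, where $y=\sum_{u\sim v}w_{uv}\xi_u$.

Integrate out $G$. Given the past, each round's observations are Gaussian, with the same covariance under both hypotheses. Under membership, the log-likelihood ratio after round $t$ is therefore

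$$\sum_{t'\le t}\langle\mathbf m_{t'},\mathbf z_{t'}\rangle+\tfrac12V_t(i,v),\qquad V_t(i,v)=\sum_{t'\le t}\|\mathbf m_{t'}\|^2 .$$

Each $\mathbf z_{t'}$ is standard Gaussian given the past. The shift $\mathbf m_{t'}$ depends only on Δ and on the profiles of rounds $1,\dots,t'$.

We can thus compute $V_t$ as if the profiles were fixed. Let $\mathsf X$ map $J$ to the standardized means of rounds $1,\dots,t$, and let Σ be the covariance of $G$. Then

$$\begin{aligned}V_t(i,v)&=(\mathsf X\Delta)^\top(I+\mathsf X\Sigma\mathsf X^\top)^{-1}\mathsf X\Delta\\&=\min_{\Delta'}\Big\{\sum_{j<j'}\frac{(\Delta'_{jj'})^2}{\operatorname{Var}G_{jj'}}+\sum_{t'\le t}\mathcal L^{t'}(\Delta-\Delta')\Big\},\end{aligned}$$

where $\Delta'$ ranges over symmetric matrices supported on the random entries of $G$. In particular, $\sqrt{V_t}$ is a seminorm of Δ.

Let $R$ be the register of a neighbour of $v$, and σ the standard deviation of $G_{ij}$ for $j\in R$. Let $M$ be the restriction of $\sum_{t'\le t}M_i^{t'}$ to $R$. For $y\in\mathbb R^R$, define

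$$\|y\|_{i,t}^2=\min_{y'\in\mathbb R^R}\Big\{\frac{\|y'\|^2}{\sigma^2}+(y-y')^\top M(y-y')\Big\}=\frac{y^\top Py}{\sigma^2},$$

where $P=\sigma^2M(I+\sigma^2M)^{-1}$. This seminorm increases with $t$. Also $0\preceq P\preceq I$, and (7) gives $\operatorname{tr}P\le4\sigma^2T/\nu^2$. Restricting $\Delta'$ to row and column $i$ gives

$$\sqrt{V_t(i,v)}\le\sum_{u\sim v}w_{uv}\|\xi_u\|_{i,t}.\tag{8}$$

**Definition 2.** *A site $i\in Z_v$ is* exposed *for $v$ by round $t$ if $V_t(i,v)>L^{-2}$. Let $\mathcal E_v(t)$ be the set of these sites, and let $U_v(t)=\mathcal E_v(t)\cap A_v$.*

The set $\mathcal E_v(t)$ grows with $t$. It is determined by the observations before round $t$ and by the sets $A_u$ with $u\ne v$.

#### 5.4.2 Unexposed Sites

**Lemma 6.** *With probability $1-o(1)$, the following hold for all $u\ne\mathsf r_0$ and $1\le t\le T$.*

1. *$|U_u(t)|\le6\rho_u|\mathcal E_u(t)|+L^2$.*
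2. *The point $x$ read from the learner's output satisfies $x(A_u\setminus U_u(T))\le6\rho_u\,x(Z_u)+L^2$.*
3. *For all $v\sim u$ and $i\in Z_v$, the quantity $w_{uv}\|\xi_u-\mathbf 1_{U_u(t-1)}\|_{i,t}$ is negligible.*

*Proof.* Fix $u$ and a deadline $t^*\le T+1$, and write $\rho=\rho_u$. Consider an observer who knows every $A_v$ with $v\ne u$ and watches the observations. For $j\in Z_u$, let $t_j$ be the earlier of $t^*$ and the round in which $j$ becomes exposed for $u$. Just before the observations of round $t_j$, tell the observer the bit $\chi_j=\mathbf 1\{j\in A_u\}$, breaking ties in a fixed order. Let $\psi_j$ be her conditional probability that $\chi_j=1$ just before she is told.

We claim that all $\psi_j\le3\rho$, except with probability $n^{-\omega(1)}$. Call $j$ *bad* if $\chi_j=1$ and its likelihood ratio after round $t_j-1$ exceeds 2. We have $V_{t_j-1}(j,u)\le L^{-2}$. Ville's inequality, applied to the exponential martingale with parameter $L^2/2$, bounds the probability that $j$ is bad by $e^{-L^2/8}$.

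Given the observations through round $t_j-1$ and all other memberships, a likelihood ratio of at most 2 means a posterior of at most $2\rho$. This information includes everything the observer knows. So $\psi_j$ is at most $2\rho$ plus her conditional probability that $j$ is bad. Markov's inequality proves the claim.

For weights $y_j\in[0,1]$ known to the observer before she is told $\chi_j$, the process $\exp\sum_jy_j(\chi_j-2\psi_j)$ is a supermartingale. Thus $\sum_jy_j\chi_j\le6\rho\sum_jy_j+L^2$, except with probability $n^{-\omega(1)}$. Take $t^*=T+1$. The weights $\mathbf 1\{t_j\le t\}$ give part 1, and the weights $x_j\mathbf 1\{t_j=T+1\}$ give part 2.

For part 3 take $t^*=t$. The sites with $t_j=t$ are those of $Z_u\setminus\mathcal E_u(t-1)$. The observer knows $P$ before she is told any of their bits. Write

$$\xi_u-\mathbf 1_{U_u(t-1)}=\sum_{j:\,t_j=t}(\chi_j-\psi_j)e_j+y .$$

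On the event of the claim, $\|y\|_\infty\le3\rho$. Apply Fact 1 to the differences $\mathbf 1\{\psi_j\le3\rho\}(\chi_j-\psi_j)P^{1/2}e_j$, with $b^2=12\rho\sigma^2T/\nu^2$ and $z=L^2(1+b)$. Except with probability $n^{-\omega(1)}$,

$$w_{uv}\|\xi_u-\mathbf 1_{U_u(t-1)}\|_{i,t}\le\frac{w_{uv}}\sigma\big(3\rho\sqrt N+L^2\big)+\frac{L^2w_{uv}\sqrt{12\rho T}}\nu .$$

Now $w_{uv}\le\mathsf{tame}\cdot f_u/\kappa_u$ and $w_{uv}/\sigma\le\mathsf{tame}\cdot\sqrt N/(H^2\kappa_u)$. Since $\kappa_u\ge\sqrt N$, the first term is at most $\mathsf{tame}/H$. The square of the second is at most

$$\mathsf{tame}\cdot H^{-4}\,\Gamma^D(f_u/f_0)^2/\kappa_u,$$

which is negligible by (2). ∎

#### 5.4.3 The Speed of Exposure

**Lemma 7.** *If (P1) and the conclusions of Lemma 6 hold, then $\mathcal E_{\mathsf r_S}(T)=\emptyset$.*

*Proof.* Let $v$ be a node that is neither $\mathsf r_0$ nor adjacent to it. By (8) and Lemma 6(3),

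$$\sqrt{V_t(i,v)}\le\mathsf{negl}+\sum_{u\sim v}w_{uv}\|\mathbf 1_{U_u(t-1)}\|_{i,t}.\tag{9}$$

We derive two rules from this.

*Rule 1. If $|U_u(t-1)|\le L^3$ for all $u\sim v$, then $\mathcal E_v(t)=\emptyset$.*

Indeed, $\|\mathbf 1_U\|_{i,t}\le\sqrt{|U|}/\sigma$ and $w_{uv}/\sigma$ is negligible.

*Rule 2. Suppose $v$ and its neighbours have height at most 1, and $U_u(t_0)=\emptyset$ for all $u\sim v$. Then for $t_0<t\le t_0+T_1$,*

$$|U_v(t)|\le\tfrac12\max_{u\sim v}|U_u(t-1)|+L^2 .$$

To prove it, fix $u\sim v$ and write $U=U_u(t-1)$ and $M_i'=\sum_{t_0<t'\le t}M_i^{t'}$. By (7), $\sigma^2\|M_i'\|\le4\sigma^2T_1/\nu^2\le\mathsf{tame}/H\le1$. Using the minimizer $y'$ of time $t_0$ at time $t$ gives

$$\|\mathbf 1_U\|_{i,t}^2\le3\|\mathbf 1_U\|_{i,t_0}^2+2\,\mathbf 1_U^\top M_i'\mathbf 1_U .$$

Also $\|\mathbf 1_U\|_{i,t_0}\le\|\xi_u\|_{i,t_0}+\|\xi_u-\mathbf 1_U\|_{i,t}$. After multiplication by $w_{uv}$, both terms are negligible by Lemma 6(3); the first is zero if $t_0=0$.

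By (9), every exposed site $i$ therefore has

$$\sum_{u\sim v}w_{uv}^2\,\mathbf 1_{U_u(t-1)}^\top M_i'\,\mathbf 1_{U_u(t-1)}=\Omega(L^{-2}).$$

Sum over $i$, using (7) and $|U_u(t-1)|\le2\kappa_u$. This gives

$$|\mathcal E_v(t)|\le\mathsf{tame}\cdot\frac N{H^5\kappa_v}\max_{u\sim v}|U_u(t-1)| .$$

Lemma 6(1) and $\rho_v=H\kappa_v/N$ now give Rule 2.

For each of the $B^{D-1}$ tree vertices of height 1, the walk has a stretch of indices $k,\dots,k+2B$ at heights at most 1. These stretches are disjoint and contain neither 0 nor $S$. Suppose that at time $t_0$ no node of index at least $k$ has an exposed site. We show that at time $t_0+T_1$ the same holds for indices beyond $k+2B$.

For a node $v$ of index at least $k$, let $\operatorname{dist}(v)$ be its graph distance from $\mathsf r_k$. Recall that $\lambda=\lfloor\log_2n\rfloor+1$, so $\lambda<B$. We prove by induction on $t\in[t_0,t_0+T_1]$ that

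$$|U_v(t)|\le n2^{-\operatorname{dist}(v)}+2L^2\ \text{ if }\operatorname{dist}(v)\le\lambda,\qquad\mathcal E_v(t)=\emptyset\ \text{ otherwise}.$$

The bound is trivial at distance 0. At distances 1 to λ it follows from Rule 2. At larger distances, every neighbour has $|U_u(t-1)|\le1+2L^2\le L^3$, so Rule 1 applies.

Nothing is exposed at time 0. Applying this argument to the stretches in order proves the lemma. ∎

### 5.5 PROOF OF THEOREM 2

Draw the game of Lemma 3, conditioned on (P1)–(P4). Let each pairwise draw be its mean plus $\mathcal N(0,\nu^2)$ noise conditioned on $[-1/2,1/2]$. The draws have the required means and lie in $[-1,1]$.

Over $T$ rounds, this experiment differs from that of Section 5.4 by at most $o(1)+2n^2Te^{-L^2/8}=o(1)$ in total variation. Giving the learner the public data can only help it.

Let $R$ be the register of $\mathsf r_S$. By Lemmas 7 and 6(2), with probability $1-o(1)$ the output satisfies

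$$x(A_{\mathsf r_S})\le6H^{-9}x(R)+L^2 .$$

By Proposition 1, such a point is not stable. By Lemma 3, the output is not an ε-Nash equilibrium of the required kind.

Finally, $(\Gamma/B)^D=\exp(O(L^{2/3}\log L))=n^{o(1)}$. So $T=\Gamma^Dn^{1-o(1)}/\varepsilon^2$. This is $n^{8/5-o(1)}/\varepsilon^2$ in the pure case and $n^{4/3-o(1)}/\varepsilon^2$ in the mixed case. ∎

**Corollary 1.** *Fix $\zeta\ge6$ and let $n^6\le T\le n^\zeta$. Every bandit learner has expected Nash regret at least $n^{2/3-o(1)}\sqrt T$ over $T$ rounds on some symmetric two-project ASHPG.*

*Proof.* Apply Theorem 2(b), with $\varepsilon=n^{2/3-o(1)}/\sqrt T$, to the learner that outputs the policy of a uniformly random round. With probability $1-o(1)$, some agent gains more than ε by deviating from that policy. ∎

## 6 CONCLUSION

For $n^{-O(1)}\le\varepsilon\le n^{-2}$, the centralized sample complexity of learning a pure ε-Nash equilibrium of a symmetric ASHPG from bandit feedback is $n^{8/5\pm o(1)}/\varepsilon^2$. For mixed equilibria, a centralized learner can lower the exponent 4 of Valizadeh et al. to $8/5$, and no learner can lower it below $4/3$. The exact mixed exponent remains open, as does the complexity for constant ε. We also do not know whether a polynomial-time or decentralized learner can attain $8/5$.
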